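# Swap Equilibria of Low Maximum Cost in Schelling Games with Continuous Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Swap Schelling Game with Continuous Types, agents with real-valued types occupy all nodes of a connected graph, and two agents exchange locations when both gain. For the variant in which an agent pays her largest type-distance to a neighbor, Bilò et al. (IJCAI 2023) construct a swap equilibrium in linear time. We show that the maximum cost in their equilibrium can exceed the optimum by a factor of $\Omega(n/\log^2 n)$, where $n$ is the number of agents.

We strengthen their theorem by adding a quality guarantee. In the same variant, with the agents sorted by type, any given placement can be converted in linear time into a swap equilibrium with at most twice its maximum cost. For every $\varepsilon\in(0,1]$, the factor can be lowered to $1+\varepsilon$ in time $n^{O(1/\varepsilon)}$. For equally spaced types, this yields a randomized polynomial-time algorithm that finds an equilibrium whose maximum cost is within a polylogarithmic factor of the optimum. We also prove their conjecture that, on paths, a socially optimal swap equilibrium can be computed efficiently for each of their three cost functions.

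## 1 Introduction

A housing pattern can be stable and still serve some residents badly. No two households may want to trade homes, although one of them lives next to people very unlike itself and a different pattern would have avoided this. A planner who assigns homes, offices or seats therefore wants an assignment that is both stable and acceptable to the worst-off agent.

Bilò et al. [2023] introduced a version of Schelling's segregation model [Schelling, 1971] in which types are real numbers, such as incomes or political positions. Their main theorem concerns agents who care about their most dissimilar neighbor. It states that placing the agents by increasing type along a breadth-first search (BFS) of the graph yields a swap equilibrium. This achieves stability, but gives no control over costs. Their potential function shows that an equilibrium of optimal maximum cost exists, but does not provide an efficient way to approach it.

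We show that stability can be added to any assignment in polynomial time, while its maximum cost grows by a constant factor arbitrarily close to one.

### 1.1 Model

We use the model of Bilò et al. [2023]. Let $G=(V,E)$ be a connected graph with $n\ge 2$ nodes. The agents are $[n]=\{1,\dots,n\}$ and have types $0\le t(1)\le\dots\le t(n)\le 1$. When types are part of the input, they are rational. The *type-distance* is $d(i,j)=|t(i)-t(j)|$. A *strategy profile* is a bijection $\sigma\colon[n]\to V$, and agents on adjacent nodes are *neighbors*.

There are three swap games, which differ in the cost of an agent.

- In the *Maximum Type-Distance Game (S-MDG)*, she pays her largest type-distance to a neighbor.
- In the *Average Type-Distance Game (S-ADG)*, she pays her average type-distance to her neighbors.
- In the *Cutoff Game (S-CG)* with parameter $\lambda$, two agents are *friends* if their type-distance is at most $\lambda$, and *enemies* otherwise. She pays the fraction of enemies among her neighbors.

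A swap of the locations of two agents is *profitable* if it strictly lowers both of their costs. A profile without profitable swaps is a *swap equilibrium (SE)*.

The *social cost* of a profile is the sum of all costs, and a *social optimum* minimizes it. We write $\mathrm{maxedge}(\sigma)$ for the largest type-distance between two neighbors. In the S-MDG, this is the *maximum cost* of an agent. Its minimum over all profiles, stable or not, is denoted by $\mathrm{OPT}$.

### 1.2 Related Work

Schelling games with discrete types were studied by Chauhan et al. [2018] and Agarwal et al. [2021], among others.

Closest to this paper is the work of Bilò et al. [2023]. Their Theorem 1 computes a SE of the S-MDG in $O(|E|)$ time. They also show that minimizing $\mathrm{maxedge}$ is NP-hard. For the social cost, they prove that the price of stability of the S-MDG is $\Theta(n)$ in general and at most $2$ on paths.

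Rodríguez [2024] studies the worst-neighbor objective in seat arrangement and constructs stable arrangements for one-dimensional preferences on paths and cycles. De la Haye et al. [2026] study a hedonic version, which corresponds to disjoint cliques, and show that sorted partitions are swap stable. We know of no earlier polynomial-time construction of equilibria on general graphs with a nontrivial guarantee on the maximum cost.

Converting a given solution into an equilibrium without increasing its cost is known as *Nashification*. We take this viewpoint from Feldmann et al. [2003], who studied it for selfish routing on parallel links.

For equally spaced types, minimizing $\mathrm{maxedge}$ is the graph bandwidth problem, and the BFS placement is essentially the heuristic of Cuthill and McKee [1969]. Eppstein et al. [2025] analyze BFS on graphs of bounded bandwidth using trees with many leaves at the same depth. Our lower bound uses the same principle. Grouping positions into buckets is standard in bandwidth algorithms, see, e.g., Fürer et al. [2009]. The two-sided sorting in Lemma 3 is a simple relative of doubly lexical orderings [Lubiw, 1987].

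### 1.3 Our Contribution

We give two approximate Nashification algorithms for the S-MDG. Both work on every connected graph, for arbitrary types and from an arbitrary starting profile $\sigma_0$. The first has the same running time as the algorithm of Bilò et al. and thus contains their Theorem 1. See Table 1.

| | Running time | Maximum cost of the computed SE |
|---|---|---|
| Bilò et al. [2023] | $O(\lvert E\rvert)$ | can be $\Omega(n/\log^2 n)\cdot\mathrm{OPT}$ (Prop. 2) |
| Theorem 1 | $O(\lvert E\rvert)$ | at most $2\cdot\mathrm{maxedge}(\sigma_0)$ |
| Theorem 2 | $n^{O(1/\varepsilon)}$ | at most $(1+\varepsilon)\cdot\mathrm{maxedge}(\sigma_0)$ |
| Corollary 2 (equally spaced types) | randomized polynomial | at most $\mathrm{polylog}(n)\cdot\mathrm{OPT}$ |

*Table 1: Computing swap equilibria in the S-MDG.*

Consequently, requiring stability worsens the polynomial-time approximability of the maximum cost by at most a factor of $1+\varepsilon$, for any fixed $\varepsilon>0$ (Corollary 1). The equilibria also resist joint deviations by any number of pairwise non-adjacent agents (Proposition 1).

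These guarantees concern the maximum cost. No constant-factor analogue holds for the social cost on general graphs, since the price of stability is $\Theta(n)$. On paths, we compute a socially optimal SE in all three games (Theorem 3), which proves Conjecture 1 of Bilò et al.

## 2 Construction of Equilibria

This section deals with the S-MDG. We identify a profile with a linear order $\prec$ on $V$, in which the node in position $i$ is occupied by agent $i$. We write $t(v)$ for the type of the agent on $v$. The first and the last neighbor of $v$ in the order are denoted by $a(v)$ and $b(v)$. "Sorted" always means sorted in non-decreasing order.

### 2.1 Crossed Pairs

We call two nodes $u\prec v$ *crossed* if
$$a(v)\prec a(u),\qquad b(v)\prec b(u),\qquad a(v)\ne u,\qquad b(u)\ne v .$$
This condition depends only on the order, and its absence certifies stability.

**Lemma 1.** *A profile without crossed pairs is a SE.*

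*Proof.* Suppose that the agents on $u\prec v$ have a profitable swap. All types below refer to the profile before the swap. Let $y\in N(u)$ and $z\in N(v)$ be neighbors that determine their costs. Both costs are positive, and profitability gives
$$|t(u)-t(w)|<|t(u)-t(y)|\quad\text{for all } w\in N(v),$$
$$|t(v)-t(w)|<|t(v)-t(z)|\quad\text{for all } w\in N(u).$$
In particular, $t(u)$ is strictly closer to $t(z)$ than to $t(y)$, and the opposite holds for $t(v)$. Since $t(u)\le t(v)$, we get $t(z)<t(y)$ and $t(u)<\frac{t(y)+t(z)}2<t(v)$.

The two displayed inequalities now give $t(w)<t(y)$ for all $w\in N(v)$ and $t(w)>t(z)$ for all $w\in N(u)$. Hence $b(v)\prec y\preceq b(u)$ and $a(v)\preceq z\prec a(u)$.

If $u$ and $v$ are adjacent, both agents pay at least $t(v)-t(u)$ after the swap. Then $t(v)<t(y)$ and $t(z)<t(u)$, so $b(u)\ne v$ and $a(v)\ne u$. If they are not adjacent, these two conditions are trivial. Thus $u$ and $v$ are crossed. ∎

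The next lemma adapts the BFS argument of Bilò et al. to one block of a larger order.

**Lemma 2.** *Let $U\subseteq V$ occupy consecutive positions, and let the order outside $U$ be fixed. Order $U$ as follows.*

1. *List the nodes with a neighbor before $U$, sorted by $a$. Continue with a BFS of $G[U]$ that uses this list as its initial queue.*
2. *Append each remaining component of $G[U]$ with at least two nodes, in BFS order from an arbitrary root.*
3. *Append the remaining nodes, all of whose neighbors lie after $U$, sorted by $a$.*

*Then no two nodes of $U$ are crossed.*

*Proof.* Put $\tilde a(x)=x$ if $x$ is a root in step 2, and $\tilde a(x)=a(x)$ otherwise. A node discovered by BFS has its parent as its first neighbor, so $\tilde a$ is non-decreasing along $U$. The first neighbor of a root is its immediate successor, so $\tilde a(x)\preceq a(x)$ for all $x$.

Let $u\prec v$ be nodes of $U$ with $a(v)\prec a(u)$. Then $\tilde a(u)\preceq\tilde a(v)\preceq a(v)\prec a(u)$. Hence $u$ is a root and $a(v)=u$, so the pair is not crossed. ∎

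Before constructing equilibria, we note that pairwise stability already excludes many larger deviations.

**Proposition 1.** *In a SE of the S-MDG, no non-empty set of pairwise non-adjacent agents can permute their nodes so that all of them strictly gain.*

*Proof.* For an agent $i$ of such a set, let $I_i$ be the smallest interval containing the types of her neighbors. Let $O_i$ be the open interval with center $t(i)$ whose radius is her cost. No neighbor of the set moves. So $i$ gains by moving to the node of $j$ exactly if $I_j\subseteq O_i$, which we write as $i\to j$.

A profitable permutation yields a directed cycle. Take a shortest one. Its length is at least three, because there are no loops and no profitable swaps. On the cycle, each $O_i$ is non-empty and $I_i\subseteq\overline{O_i}$.

If $O_j\subseteq O_i$ for distinct agents of the cycle, then $i$ points to the successor of $j$, which gives a shorter cycle. So the intervals $O_i$ are strictly ordered by both endpoints. Let $i$ have the leftmost one, and let $p$ and $s$ be her predecessor and successor.

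If $O_s$ lies between $O_i$ and $O_p$, then $I_i\subseteq\overline{O_i}\cap O_p\subseteq O_s$, so $s\to i$. Otherwise $O_p$ lies between $O_i$ and $O_s$, and $I_s\subseteq O_i\cap\overline{O_s}\subseteq O_p$, so $p\to s$. Both cases give a shorter cycle. ∎

### 2.2 Factor Two in Linear Time

A profile of low maximum cost provides a chain of separators of $G$. We shrink these separators until they shield their two sides from each other, and then order each piece separately.

**Theorem 1.** *Given an S-MDG and a profile $\sigma_0$, a SE $\sigma$ with $\mathrm{maxedge}(\sigma)\le 2\cdot\mathrm{maxedge}(\sigma_0)$ can be computed in $O(|E|)$ time. The algorithm reads only $G$ and $\sigma_0$, so the same $\sigma$ works for every non-decreasing type function.*

*Proof.* Let $D=\mathrm{maxedge}(\sigma_0)$. Put $p_0=0$ and $p_1=1$. While $p_k<n$, let $p_{k+1}$ be the largest position in $\sigma_0$ of a neighbor of the first $p_k$ nodes. Since $G$ is connected, the sequence increases strictly until it reaches $p_s=n$. Moreover,
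$$t(p_{k+1})-t(p_k)\le D\qquad(1\le k<s).\tag{1}$$

We maintain an ordered partition $U_0,S_1,U_1,\dots,S_s,U_s$ of $V$, whose parts may be empty. Initially, $S_k$ consists of the nodes in positions $p_{k-1}+1,\dots,p_k$, and all $U_k$ are empty. The following invariants hold for every $k$.

- **(I1)** No edge joins a node before $S_k$ to a node after $S_k$.
- **(I2)** At least $p_{k-1}$ nodes lie before $S_k$, and at least $n-p_k$ nodes lie after $S_k$.

*Phase 1.* Examine each node once. If $v\in S_k$ has no neighbor after $S_k$, move it to $U_{k-1}$. Otherwise, if it has no neighbor before $S_k$, move it to $U_k$.

These moves preserve the invariants, and no node outside a separator changes its side with respect to that separator. So afterwards, every node of $S_k$ has neighbors on both sides of $S_k$. The parts $U_0$, $S_1$, $S_s$ and $U_s$ are now empty and will remain so.

*Phase 2.* A *floater* of $S_k$ is a node outside $S_k$ all of whose neighbors lie in $S_k$. By Phase 1, no node of another separator is a floater of $S_k$. So by (I1), these floaters lie in $U_{k-1}\cup U_k$. Let $f^-$ and $f^+$ be their numbers in $U_{k-1}$ and $U_k$. Any redistribution of the floaters that keeps these two numbers preserves the invariants. We therefore store only the numbers and postpone the distribution.

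Call $v\in S_k$ *right-safe* if it has a non-floater neighbor after $S_k$ or more than $f^-$ floater neighbors. Define *left-safe* symmetrically, using $f^+$.

Examine each $v\in S_k$ once. If $v$ is not right-safe, it has $q\le f^-$ floater neighbors. Assign these to $U_{k-1}$ and move $v$ to $U_{k-1}$. The $q$ nodes cease to be floaters, and $f^-$ decreases by $q$. If $v$ is right-safe but not left-safe, act symmetrically. The invariants are preserved.

No new floater of any separator arises. Indeed, separators only shrink, and the moved node $v$ had neighbors on both sides of $S_k$ after Phase 1.

A safe node $w$ also stays safe. Consider a move to $U_{k-1}$, the other case being symmetric. The number of floater neighbors of $w$ drops by at most $q$, while $f^-$ drops by exactly $q$, so right-safety is kept. If $w$ loses a floater neighbor, it gains a non-floater neighbor before $S_k$, so left-safety is kept. Moves made for other separators do not affect $S_k$. After this phase we thus have the following property.

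- **(I3)** However the floaters are distributed, subject to the stored numbers, every node of $S_k$ has neighbors on both sides of $S_k$.

*Phase 3.* For $k=1,\dots,s$, we order $U_{k-1}$ and $S_k$ and distribute the floaters of $S_k$.

First apply steps 1 and 2 of Lemma 2 to $U_{k-1}$. By (I1), the nodes left for step 3 are exactly the floaters of $S_k$ that will be put into $U_{k-1}$. So steps 1 and 2 do not depend on the choice of these floaters.

Next, list the nodes of $S_k$ that have an already ordered neighbor, sorted by $a$. With this list as the initial queue, run a BFS of the bipartite graph between $S_k$ and all its floaters. Whenever the queue is empty, restart at an unvisited node of $S_k$. Order $S_k$ by visiting time. Append the first $f^-$ floaters visited to $U_{k-1}$, in this order, and put the other floaters into $U_k$.

Each floater is discovered from its first neighbor, so $a$ is non-decreasing along the visiting order of the floaters. In particular, $U_{k-1}$ is ordered as in Lemma 2.

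By (I3), each node of $S_k$ outside the initial list has a floater neighbor in $U_{k-1}$. Its first neighbor is therefore its earliest visited floater neighbor. This is its BFS parent or, for a restart node, the first floater of the new search. Hence $S_k$ is sorted by $a$.

*Stability.* By Lemma 2 and the previous paragraph, no part contains a crossed pair. Let $u\prec v$ lie in different parts.

- If $u\in S_k$, then $a(u)$ lies before $S_k$ by (I3), while $a(v)$ does not by (I1). So the pair is not crossed.
- If $v\in S_k$, then symmetrically $b(u)\prec b(v)$, and the pair is not crossed.
- Otherwise, some $S_k$ lies between $u$ and $v$. No neighbor of $u$ is after $S_k$, and no neighbor of $v$ is before $S_k$. If the pair were crossed, then $a(v)\prec a(u)$ and $b(v)\prec b(u)$ would make both nodes floaters of $S_k$. But then $u$ was visited before $v$, so $a(u)\preceq a(v)$, a contradiction.

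By Lemma 1, the resulting profile $\sigma$ is a SE.

*Cost.* Consider an edge whose earlier endpoint lies in $S_k\cup U_k$, where $1\le k<s$. By (I1), its other endpoint is not after $S_{k+1}$. By (I2), both positions lie in $\{p_{k-1}+1,\dots,p_{k+1}\}$. By (1), the two types differ by at most $2D$.

*Running time.* The numbers $p_k$ are obtained from prefix maxima. The lists sorted by $a$ are obtained by scanning, in order, the adjacency lists of the two preceding parts. Overall, each adjacency list is scanned a constant number of times. ∎

### 2.3 Factor $1+\varepsilon$ in Polynomial Time

The factor two arises because Theorem 1 reorders pieces whose types spread as widely as the longest edge. To do better, we use much narrower buckets. We reorder freely inside a bucket and exchange nodes between buckets only if they are crossed. The main task is to choose the orders inside the buckets so that only polynomially many exchanges occur.

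**Theorem 2.** *Given an S-MDG, a profile $\sigma_0$ and $\varepsilon\in(0,1]$, a SE $\sigma$ with $\mathrm{maxedge}(\sigma)\le(1+\varepsilon)\cdot\mathrm{maxedge}(\sigma_0)$ can be computed with $O(|E|)$ arithmetic operations on the types and $n^{O(1/\varepsilon)}$ further steps.*

We first need a sorting lemma. Let $H$ be a bipartite graph without isolated nodes and with ordered sides $I$ and $J$. Define
$$\rho=|\{(x,y)\in I\times J: y\preceq\text{last neighbor of }x\}|,$$
$$\gamma=|\{(x,y)\in I\times J: x\succeq\text{first neighbor of }y\}|.$$
Call $H$ *doubly sorted* if $I$ is sorted by last neighbor and $J$ is sorted by first neighbor.

**Lemma 3.** *If $H$ is doubly sorted, then $\rho=\gamma$. We call this number the* area *of $H$. From arbitrary orders with values $\rho$ and $\gamma$, doubly sorted orders of area at most $\min\{\rho,\gamma\}$ can be computed in polynomial time.*

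*Proof.* Let $A$ be the number of pairs $(x,y)\in I\times J$ for which some edge $x'y'$ satisfies $x'\preceq x$ and $y\preceq y'$. Then $\rho\le A$, with equality exactly if $I$ is sorted. Likewise $\gamma\le A$, with equality exactly if $J$ is sorted.

The value $\rho$ does not depend on the order of $I$, so sorting $I$ replaces $A$ by $\rho$. Similarly, sorting $J$ replaces $A$ by $\gamma$. First sort the side that gives $A=\min\{\rho,\gamma\}$. Then sort an unsorted side as long as there is one. Each of these steps decreases the integer $A\le|I||J|$. ∎

#### Buckets and Levels

Let $D=\mathrm{maxedge}(\sigma_0)$. If $D=0$, then $\sigma_0$ is a SE, so assume $D>0$. Put $m=\lceil1/\varepsilon\rceil$ and assign position $i$ to *bucket* $\lfloor m\,t(i)/D\rfloor$. For a profile, let $\kappa(v)$ be the bucket of the position of $v$. The *span* of an edge $uv$ is $|\kappa(u)-\kappa(v)|$.

In $\sigma_0$, all spans are at most $m$. Conversely, every profile with spans at most $m$ has maximum cost below $(m+1)D/m\le(1+\varepsilon)D$. It therefore suffices to find such a profile without crossed pairs.

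Put $\ell(v)=\kappa(v)-\kappa(a(v))$ and $r(v)=\kappa(b(v))-\kappa(v)$. The *level* of $v$ is $\max\{\ell(v),r(v)\}$, which is the largest span of an edge at $v$. For $h\ge1$, direct each edge of span $h$ toward its higher bucket and call it an *$h$-arc*. The nodes of level $h$ form three sets:

- $L_h$ contains those with only incoming $h$-arcs, that is, $\ell=h>r$.
- $R_h$ contains those with only outgoing $h$-arcs, that is, $r=h>\ell$.
- $B_h$ contains those with both, that is, $\ell=r=h$.

Let $B_0$ be the set of nodes of level $0$. Inside every bucket, we arrange these sets as
$$L_m,\ B_m,\ L_{m-1},\ B_{m-1},\ \dots,\ L_1,\ B_1,\ B_0,\ R_1,\ \dots,\ R_m.\tag{2}$$

#### Tidy Profiles

Fix $h\ge1$. We write $L,B,R$ for $L_h,B_h,R_h$, and "arc" for $h$-arc. Nodes of level greater than $h$ are *high*. By (2), the high nodes of a bucket form a prefix and a suffix. We call those in the prefix *front* nodes and those in the suffix *back* nodes.

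Let $B^*$ be the set of nodes of $B$ that have no arc from a front node or from $B$. We divide the nodes of level $h$ into six *classes*.

1. $R^1$ contains the nodes of $R$ with an arc to a back node. $L^1$ contains the nodes of $L$ with an arc from a front node.
2. The arcs from $R\setminus R^1$ to $B^*$ form a bipartite graph $H^2$. Their tails form $R^2$, and their heads form $B^2$.
3. $B'=B\setminus B^*$ and $B''=B^*\setminus B^2$.
4. $R^4$ and $L^4$ contain the remaining nodes of $R$ and $L$ that are joined to $B$ by an arc.
5. The arcs between the remaining nodes of level $h$ form a bipartite graph $H^5$. Their tails form $R^5$, and their heads form $L^5$.
6. $R^6$ and $L^6$ contain the rest of $R$ and $L$.

These sets depend only on $\kappa$. We refine (2) inside every bucket to
$$\text{front}\mid L^1\,L^4\,L^5\,L^6\mid B'\,B^2\,B''\mid\text{lower levels}\mid R^6\,R^5\,R^4\,R^2\,R^1\mid\text{back}.\tag{3}$$

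The *key* of a node $v$ is $b(v)$ if $v\in R$, and $a(v)$ if $v\in L\cup B$. It is joined to $v$ by an arc. The tail of an arc is high or lies in $B\cup R$, and its head is high or lies in $L\cup B$. Together with the definitions and (3), this locates the keys as in Table 2.

| Set | Key lies in | Set | Key lies in | Set | Key lies in |
|---|---|---|---|---|---|
| $L^1$ | front | $B'$ | front, $B$ | $R^6$ | front, $L^1$, $L^4$ |
| $L^4$ | $B$ | $B^2$ | $R^2$ | $R^5$ | $L^5$ |
| $L^5$ | $R^5$ | $B''$ | $R^1$, back | $R^4$ | $B'$ |
| $L^6$ | $R^4$, $R^2$, $R^1$, back | | | $R^2$ | $B^2$ |
| | | | | $R^1$ | back |

*Table 2: Locations of the keys.*

A profile is *tidy* if all spans are at most $m$ and the following holds in every bucket:

- the nodes are arranged as in (2) and (3);
- for every $h\ge1$, each of the twelve sets in Table 2 is sorted by key;
- $B_0$ is ordered as in Lemma 2.

By Table 2, in a tidy profile each of $L_h$, $B_h$ and $R_h$ is sorted by key within each bucket.

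We rank the classes by *priority*: higher levels come first, and within a level, smaller class numbers come first. The keys of a class lie in the class itself or in classes of higher priority.

Hence any profile with spans at most $m$ can be made tidy in polynomial time without changing $\kappa$, by treating the classes in order of priority. Classes 1, 4 and 6 are sorted directly. Class 3 is sorted bucket by bucket, from left to right. Classes 2 and 5 are sorted by applying Lemma 3 to the part of $H^2$ or $H^5$ between buckets $k$ and $k+h$, for each $k$. The set $B_0$ is ordered last. If an initial segment of the classes is already sorted, its order can be kept.

**Lemma 4.** *In a tidy profile, the two nodes of a crossed pair lie in different buckets.*

*Proof.* Suppose that $u\prec v$ are crossed and lie in one bucket. Then $\ell(v)\ge\ell(u)$ and $r(v)\le r(u)$. They do not lie in the same set of (2), since each set is sorted by key or ordered as in Lemma 2. Each remaining case gives a contradiction.

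- If $u\in L_h\cup B_h$ and $v\in L_g\cup B_g$ with $g<h$, then $\ell(v)<\ell(u)$.
- If $u\in L_h$ and $v\in B_h$, or if $u\in R_h$ and $v\in R_g$ with $g>h$, then $r(v)>r(u)$.
- If $u\in L_h\cup B_h$ and $v\in R_g$, then $r(v)>\ell(v)\ge\ell(u)\ge r(u)$.

Here we put $L_0=\emptyset$. ∎

#### The Potential

For a tidy profile and a level $h\ge1$, let $\Phi_h=(\varphi_1,|B|,\varphi_2,\varphi_4,\varphi_5,\varphi_6)$, with the following entries.

- $\varphi_1$ is a sum over all nodes $x$ of level $h$, including those in $B$. If $x$ has an arc to a back node, it contributes the number of high nodes $y\preceq b(x)$. If $x$ has an arc from a front node, it contributes the number of high nodes $y\succeq a(x)$. A node may make both contributions.
- For $c\in\{2,5\}$, $\varphi_c$ is the sum over $k$ of the area of the part of $H^c$ between buckets $k$ and $k+h$.
- For $c\in\{4,6\}$, $\varphi_c$ is a sum over class $c$. Counting only nodes $y$ in classes of higher priority, a node $x\in R^c$ contributes the number of $y\preceq b(x)$, and a node $x\in L^c$ contributes the number of $y\succeq a(x)$.

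Every contribution is at least $1$, and every entry is an integer between $0$ and $2n^2$. The potential is the vector $\Phi=(\Phi_m,\dots,\Phi_1)$, compared lexicographically.

**Lemma 5.** *From a tidy profile with a crossed pair, a tidy profile of smaller potential can be computed in polynomial time.*

*Proof.* Let $u\prec v$ be crossed, and put $k=\kappa(u)$ and $k'=\kappa(v)$. By Lemma 4, $k<k'$. Hence $\ell(u)<\ell(v)$ and $r(v)<r(u)$. Let $h=\max\{r(u),\ell(v)\}$. Since $r(u)+\ell(v)>r(u)+\ell(u)\ge0$, we have $h\ge1$.

Call $u$ *active* if $r(u)=h$, and call $v$ *active* if $\ell(v)=h$. An active $u$ lies in $R_h$, an active $v$ lies in $L_h$, and an inactive one has level below $h$. Let $c\in\{1,2,4,5,6\}$ be the smallest class number of an active node.

We exchange the positions of $u$ and $v$. From now on, $a(v)$, $b(u)$ and the sets in (3) refer to the old profile, unless stated otherwise.

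*Effect of the exchange.* Every neighbor $w\ne u$ of $v$ satisfies $\kappa(w)-k\le r(u)$ and $k-\kappa(w)<\ell(v)$. The symmetric bounds hold for the neighbors of $u$. If $uv$ is an edge, it keeps its span, which is at most $\min\{r(u),\ell(v)\}$, and $a(v)\prec u\prec v\prec b(u)$.

So no edge of span greater than $h$ is created or destroyed. The higher levels keep their classes and keys. We keep their order, and $\Phi_m,\dots,\Phi_{h+1}$ do not change.

The old $h$-arcs at $u$ and $v$ disappear. Afterwards, $v$ has no incoming $h$-arc and $u$ has no outgoing one. The new $h$-arcs satisfy the following.

- **(A)** Arcs leave $v$ only if $u$ was active, and they end at positions before $b(u)$.
- **(B)** Arcs enter $u$ only if $v$ was active, and they start at positions after $a(v)$.

We go through the entries of $\Phi_h$ in order. As soon as one decreases, we restore tidiness for the remaining classes as described above, and we are done.

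*Entry $\varphi_1$.* The arcs between high nodes and nodes other than $u,v$ do not change, so neither do the contributions of these nodes. By (A), $v$ now contributes only if $b(u)$ is a back node, and then it contributes less than $u$ did. By (B), the symmetric statement holds for $u$. So $\varphi_1$ decreases if $c=1$ and is unchanged otherwise. Assume from now on that $c>1$.

*Entry $|B|$.* If $u$ is active, then $b(u)$ is a front node or lies in $L\cup B$. By (A) and (3), apart from $u$, no node of $R$ or of a lower level gains an incoming arc. If $v$ is active, then $a(v)$ is a back node or lies in $B\cup R$. By (B), apart from $v$, no node of $L$ gains an outgoing arc. Neither $u$ nor $v$ has arcs in both directions. So no node joins $B$.

If $B$ shrinks, we are done. Otherwise $B$ is unchanged, and hence so are $B^*$, class 1 and the keys of class 1. We keep the order of class 1.

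*Entry $\varphi_2$.* The arcs of $H^2$ that are not incident to $u$ or $v$ do not change. If $c=2$, then $u\in R^2$. In $H^2$, the node $u$ is deleted or, by (A), replaced by a node whose last neighbor is earlier. So in the inherited order, and after removing isolated nodes, the part of $H^2$ between buckets $k$ and $k+h$ has a smaller value of $\rho$. By Lemma 3, $\varphi_2$ decreases.

If $c>2$, then $u$ had no arc into $B^*$, and by (A) and (3), $v$ gets none. So classes 2 and 3 and their keys are unchanged. We keep their order.

*Entry $\varphi_4$.* Nodes other than $u,v$ keep their arcs to and from $B$. So they neither enter nor leave class 4, and those in class 4 keep their keys. By (A), $v$ now has an arc into $B$ only if $u\in R^4$, and then it contributes less than $u$ did. By (B), $u$ now has an arc from $B$ only if $v\in L^4$, and then it contributes less than $v$ did. So $\varphi_4$ decreases if $c=4$. Otherwise class 4 is unchanged, and we keep its order.

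*Entry $\varphi_5$.* Now $c\ge5$. By (A), (3) and Table 2, a new arc leaving $v$ belongs to the new graph $H^5$ only if $u\in R^5$, and then it ends at a position of $L^5$. Symmetrically, a new arc entering $u$ belongs to it only if $v\in L^5$, and then it starts at a position of $R^5$. So we may compare the old and the new graph $H^5$ as graphs on the same ordered positions. Removing positions that have become isolated does not increase $\rho$ or $\gamma$.

Suppose that $u\in R^5$, and consider the part between buckets $k$ and $k+h$. The old position of $u$ becomes isolated or gets an earlier last neighbor. Any other node $x$ on this side can gain only an arc to the old position of $v$. This requires $v\in L^5$, $k'=k+h$ and $x\succ a(v)$. Since $R^5$ was sorted, the old keys then satisfy $b(x)\succeq b(a(v))\succeq v$. So the last neighbor of $x$ does not move to a later position. Hence $\rho$ decreases in this part.

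Suppose that $v\in L^5$ and that the part between buckets $k'-h$ and $k'$ was not treated in the previous paragraph. In this part, only the arcs at the old position of $v$ change. By (B), $\gamma$ decreases.

All other parts are unchanged. By Lemma 3, $\varphi_5$ decreases if $c=5$. If $c=6$, then $H^5$ is unchanged, and we keep its order.

*Entry $\varphi_6$.* Now every active node is in class 6. By Table 2, (A) and (B), every removed or added arc joins $u$ or $v$ to a class of higher priority. So the other members of class 6 and their keys are unchanged. Each active node is replaced by a node that has level below $h$ or makes a smaller contribution. Hence $\varphi_6$ decreases. ∎

*Proof of Theorem 2.* Compute the buckets, make $\sigma_0$ tidy, and apply Lemma 5 as long as there is a crossed pair. The potential takes at most $(2n^2+1)^{6m}$ values, so this takes $n^{O(1/\varepsilon)}$ steps. The final profile is a SE by Lemma 1. Its spans are at most $m$, so its maximum cost is at most $(1+\varepsilon)D$. ∎

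## 3 Quality of Equilibria

### 3.1 Maximum Cost

Theorem 2 can be applied to the output of any approximation algorithm.

**Corollary 1.** *Suppose that, on some class of S-MDGs, a profile of maximum cost at most $\alpha\cdot\mathrm{OPT}$ can be computed in polynomial time. Then for every fixed $\varepsilon>0$, a SE of maximum cost at most $(1+\varepsilon)\alpha\cdot\mathrm{OPT}$ can be computed in polynomial time on this class.*

For the equally spaced types $t(i)=\frac{i-1}{n-1}$, the number $(n-1)\cdot\mathrm{OPT}$ is the bandwidth of $G$. Feige [2000] gives a randomized polynomial-time algorithm that, with high probability, finds an order whose bandwidth is within a polylogarithmic factor of the optimum. Applying Theorem 1 to this order gives the following.

**Corollary 2.** *For the S-MDG with equally spaced types, a randomized polynomial-time algorithm computes a SE whose maximum cost is, with high probability, at most $\mathrm{polylog}(n)\cdot\mathrm{OPT}$.*

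Achieving a constant factor here is NP-hard, because approximating the bandwidth within any constant is NP-hard [Dubey et al., 2011]. On the other hand, the BFS construction of Bilò et al. can be off by an almost linear factor.

**Proposition 2.** *For infinitely many $n$, there is an S-MDG on a tree with equally spaced types in which every BFS order, from every root, has maximum cost $\Omega(n/\log^2n)\cdot\mathrm{OPT}$.*

*Proof.* Take a complete binary tree of height $k$, with leaves at height $0$. Replace each edge between heights $j$ and $j-1$ by a path with $2^{j-1}$ edges. The resulting tree has $n=k2^k+1$ nodes.

Give the top node the coordinate $2^k$. For a branching node of height $j$ with coordinate $x$, lay its two downward paths along consecutive integers, ending at $x\pm2^{j-1}$. The branching nodes of height $j$ receive distinct odd multiples of $2^j$. So for each $j$, these paths put at most one node on each coordinate, and each coordinate carries at most $k$ nodes in total. If we order the nodes by coordinate, adjacent nodes are fewer than $2k$ positions apart.

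Now consider a BFS from any root. One of the two subtrees rooted at height $k-1$ does not contain the root, so its $2^{k-1}$ leaves lie in one BFS level. The last node of this level is at least $2^{k-1}$ positions after its parent. The ratio is therefore at least $2^{k-1}/(2k)=\Omega(n/\log^2n)$. ∎

### 3.2 Social Cost on Paths

We finally prove Conjecture 1 of Bilò et al. [2023]. This also lowers their bound on the price of stability on paths from $2$ to $1$, both for the S-MDG and for the S-CG.

**Theorem 3.** *For the S-MDG, the S-ADG and the S-CG on a path, a SE that is a social optimum can be computed in $O(n)$ time.*

*Proof.* The case $n=2$ is trivial, so let $n\ge3$. The *sorted profile* places the agents $1,\dots,n$ along the path in this order. For the S-ADG, Bilò et al. show in the proof of their Theorem 18 that it is a SE and a social optimum.

*The S-MDG.* The sorted profile is a BFS order, so it is a SE by Lemmas 1 and 2. We show that it is optimal.

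For $k\in[n-1]$, *gap* $k$ has length $g_k=t(k+1)-t(k)$. Let each agent $i$ select one of the gaps $i-1$ and $i$ whose length equals her cost in the sorted profile. If gap $k$ is selected $\mu_k\in\{0,1,2\}$ times, the social cost of the sorted profile is $\sum_k\mu_kg_k$.

If $\mu_k=\mu_{k'}=2$ and $k<k'$, then $\mu_l=0$ for some $k<l<k'$. Indeed, $k'\ge k+2$, and the $k'-k-1$ gaps in between can be selected only by the $k'-k-2$ agents $k+2,\dots,k'-1$.

Now take any profile, and list its agents along the path as $x_1,\dots,x_n$ with $x_1<x_n$. An edge between agents $i<j$ *covers* the gaps $i,\dots,j-1$. Let $c_k\ge1$ be the number of edges covering gap $k$. If $c_k=1$, the list begins with the agents $1,\dots,k$ in some order, and the covering edge is the $k$-th edge of the path. Call gap $k$ and its covering edge *critical* if $c_k=1$ and $\mu_k=2$.

For any two consecutive critical gaps $k<k'$, we choose one *spare* edge between their edges. The segment $x_{k+1},\dots,x_{k'}$ consists of the agents $k+1,\dots,k'$. Its edges cover only gaps $l$ with $k<l<k'$, and for these $c_l$ is odd because $x_1\le l<x_n$.

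- If the segment has an edge with $x_j>x_{j+1}$, choose it. Each gap it covers has $c_l\ne1$, and hence $c_l\ge3$.
- Otherwise the segment is sorted. Choose the edge between agents $l$ and $l+1$ for some $k<l<k'$ with $\mu_l=0$.

Give weight $2$ to critical edges, weight $0$ to spare edges, and weight $1$ to all others. Each gap is covered by at most one spare edge. By the choices above, the edges covering any gap $k$ have total weight at least $\mu_k$.

Delete the spare edges. If there is a critical edge, each resulting subpath contains exactly one, which we call its center. Otherwise, call an arbitrary edge of the path its center. Let each agent pick her incident edge toward the center of her subpath, where both endpoints of a center pick the center itself.

Each edge is picked at least as often as its weight, and each agent pays at least the total length of the gaps covered by her edge. So the social cost is at least $\sum_k\mu_kg_k$.

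*The S-CG.* Cut the sorted list of agents at every gap longer than $\lambda$. This gives $q$ *clusters*, and agents in different clusters are enemies. Place the clusters one after another, each in sorted order, with two largest clusters at the two ends if $q\ge2$.

Call an edge *hostile* if it joins enemies. Our profile has exactly $q-1$ hostile edges, and every profile has at least that many. On graphs whose degrees differ by at most one, every profitable swap decreases the number of hostile edges [Bilò et al., 2023, proof of Proposition 4]. So our profile is a SE.

The social cost of any profile is the number of hostile edges plus $\frac12$ for each hostile end edge of the path.

- If $q=1$, or if at least two clusters have more than one agent, our profile costs $q-1$ and is optimal.
- If all clusters are single agents, all profiles have the same cost.
- Otherwise $q\ge2$ and exactly one cluster has more than one agent, and our profile costs $q-\frac12$. A profile with at least $q$ hostile edges costs more. In a profile with $q-1$ hostile edges, all clusters are contiguous, so one end edge is hostile and the cost is at least $q-\frac12$. ∎

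## 4 Conclusion

In the S-MDG, any placement on any connected graph can be made stable with little effect on its maximum cost. The loss is a factor of at most $2$ in linear time, and at most $1+\varepsilon$ in polynomial time for fixed $\varepsilon$. The difficulty of finding an equilibrium of low maximum cost therefore lies almost entirely in the underlying layout problem. On paths, a socially optimal equilibrium can be computed in all three swap games.

Our algorithms do not follow the improving-swap dynamics, and they do not achieve the factor $1$. It remains open whether a SE with $\mathrm{maxedge}(\sigma)\le\mathrm{maxedge}(\sigma_0)$ can be found in polynomial time, and whether the running time in Theorem 2 can be made polynomial in $1/\varepsilon$. It would also be interesting to obtain similar guarantees for games with empty nodes, in which agents may jump.
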